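# A subcubic cutting plane algorithm for deterministic and two-stage stochastic linear semi-infinite programs with a known interior ball

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear semi-infinite programs in $m$ variables, including two-stage stochastic ones, whose constraints are reached through an oracle that returns a violated inequality. Up to logarithms, the fastest known cutting plane methods make $m$ oracle calls and spend $m^2$ operations on each. We show that this cubic total can be beaten when the feasible set is bounded and a ball inside it is known. Our randomized algorithm finds a feasible $\epsilon$-minimizer with $O(mL^2\ln^3(mL))$ oracle calls and $m^{2.88}L^{O(1)}$ further operations in exact real arithmetic. Here $L=\ln(m/(r\epsilon))$, and $r$ is the ratio of the inner radius to the outer radius. The same bounds hold for minimizing a Lipschitz convex function over a ball from values and subgradients. The algorithm computes its center only occasionally. In between, it uses cheap Gaussian approximations, whose errors are absorbed by a Gaussian cloud already certified to be mostly feasible for a relaxed problem.

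**Keywords:** Semi-infinite programming, Stochastic linear programming, Cutting plane methods, Randomized algorithms, Arithmetic complexity

**AMS Classification:** 90C15, 90C25, 90C34, 90C60, 68W20

## 1 Introduction

This paper concerns the arithmetic cost of the two-stage stochastic linear semi-infinite program with $K$ realizations,

$$
\begin{aligned}
\min\quad & c_0^\top x+\sum_{k=1}^K c_k^\top y_k\\
\text{s.t.}\quad & a_\gamma^\top x\ge b_\gamma, && \gamma\in\Gamma,\\
& a_{k\lambda}^\top (x;y_k)\ge b_{k\lambda}, && \lambda\in\Lambda,\ k=1,\dots,K.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^{m_1}$ and $y_k\in\mathbb R^{m_2}$, the index sets are arbitrary, and the probabilities are absorbed into the costs. Problem (1) is a linear semi-infinite program in $m=m_1+Km_2$ variables.

Alzalg, Gafour and Alzaleq [1] proposed volumetric barrier decomposition algorithms for (1). Their aim was a complexity whose leading term involves neither the number of cuts nor the radii of inscribed balls. They count Newton iterations. The work in an iteration still grows with the number of cuts, for which they use the non-polynomial bound of Luo, Roos and Terlaky [2]. This leads to the following question. If the radii and the accuracy may enter only through logarithms, how small can the *total* work be as a function of the dimension?

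The known answer is cubic. Suppress logarithmic factors for the moment. At high accuracy, order $m$ oracle calls are necessary [3]. Vaidya's volumetric method [4] attains this number with one matrix inversion per call. Lee, Sidford and Wong [5] lowered the work per call to $m^2$. Jiang, Lee, Song and Wong [6] removed the extra logarithms, and gave evidence that $m^2$ operations per call cannot be improved. The recent deterministic method of [7] also takes quadratic work per iteration. Subcubic algorithms are known for explicitly listed constraints [8,9], but to our knowledge none is known in the oracle setting.

We give one, under a quantitative form of the Slater condition imposed in [1]: the feasible set is bounded and a ball inside it is known. The algorithm is randomized, uses fast matrix multiplication, and is analyzed in exact real arithmetic. Up to logarithmic factors, it makes $m$ oracle calls and performs $m^{2.88}$ operations (Theorem 5.2). Its logarithmic factors are larger than those of [6]. Unlike [4–6], it does not treat the feasibility problem in which no interior point is supplied.

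The obstacle is that each cut moves the center by a matrix–vector product. These products cannot be batched, because the next cut depends on the result. A random approximation of the product is cheaper. Its error is small along each fixed direction but has polynomially large length, so a cut generated at the approximate center may be useless.

We therefore keep a Gaussian cloud that lies mostly in a dilate of the feasible set, and query a point a fraction $m^{-1/2}$ of the way from the center of the cloud to the approximate center. We arrange that the error in this query is, apart from a short vector, a sample from a Gaussian dominated by the cloud. Convexity and Gaussian isoperimetry then show that every violated inequality cuts off the true center or passes close to it (Lemma 4.2).

Several ingredients have precedents.

- Querying between an interior point and a candidate is the in–out separation of Ben-Ameur and Neto [10].
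- Measuring progress by a log-determinant is due to Vaidya [4].
- Revisiting a cut when its slack doubles, and bounding the determinant through the cuts that remain, follow Atkinson and Vaidya [11]. Reference slacks and rank-one updates also appear in [7].
- Our quadratic terms resemble those of the online Newton step [12].
- Random steps, precomputed sketches and delayed low-rank updates are used in [8,9].
- Gaussian perturbations make nearby oracle queries interchangeable in [13].

Section 2 states the assumptions. Section 3 introduces a quadratic model of the cuts and bounds their number. Section 4 shows that Gaussian approximations of its center yield useful cuts, and constructs them. Section 5 gives the algorithm and its complexity, and Section 6 concludes. The complexity proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H=(x^\top Hx)^{1/2}$. The semidefinite order is $\preceq$, the ball of radius $r$ about the origin is $\mathbb B(r)$, and $\mathcal N(z,\Sigma)$ is a possibly degenerate Gaussian law.

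## 2 Problem formulation and assumptions

### 2.1 The problem and the model of computation

We treat the general problem

$$
c^*:=\min\{c^\top x: x\in\mathcal F\},\qquad \mathcal F:=\{x\in\mathbb R^m: a_\gamma^\top x\ge b_\gamma,\ \gamma\in\Gamma\},\tag{2}
$$

with $m\ge2$ and $\|c\|=1$. We return to (1) in Section 5.

**Assumption 2.1.** A number $r\in(0,1]$ is known such that $\mathbb B(r)\subseteq\mathcal F\subseteq\mathbb B(1)$.

**Assumption 2.2.** Given $y\in\mathbb R^m$, an oracle either confirms that $y\in\mathcal F$, or returns an inequality $a^\top x\ge b$ that is valid on $\mathcal F$ and violated by $y$.

A translation and a scaling produce Assumption 2.1 from any known interior ball and any bound on the diameter. The oracle need not return a most violated inequality. Arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost.

Fix $\epsilon\in(0,1/2]$, let $L:=\ln(m/(r\epsilon))$, and put

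$$
\begin{gathered}
T:=\lceil C_1mL\ln^2(mL)\rceil,\qquad p:=\lceil\log_2(10T)\rceil+3,\qquad \ell:=\big\lceil C_2\sqrt{\ln(mL)}\big\rceil,\\
\beta:=m^{-1/2},\qquad \kappa:=\lceil m^{1/8}\rceil,\qquad \theta:=\frac1{20\ell\sqrt\kappa},\qquad d:=(360\ell)^2\kappa^4,\qquad n:=m+T+d.
\end{gathered}
$$

The absolute constant $C_1\ge1$ is taken so large that

$$
T>4000\,p^2m\ln\big(1+4T^3/(r\epsilon)^2\big).\tag{3}
$$

The absolute constant $C_2$ is chosen in Appendix A.1.

### 2.2 Results quoted from the literature

We call an event *negligible* if its probability, conditional on the past, is at most $2e^{-\ell^2/2}$. The first two facts below are standard consequences of Gaussian isoperimetry [14]. In them, $\eta$ is a standard Gaussian vector.

**(G1)** If a closed set has standard Gaussian measure at least $1/2$, then $\eta$ is within distance $\ell$ of it, outside a negligible event.

**(G2)** Let $f$ be a fixed vector and $F$ a fixed matrix. Each of the bounds $|f^\top\eta|\le\ell\|f\|$ and $\|F\eta\|\le(\operatorname{tr}F^\top F)^{1/2}+\ell\|F\|$ holds outside a negligible event.

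Outside a negligible event, the singular values of a $j\times d$ standard Gaussian matrix, $j\le d$, are within $\sqrt j+\ell$ of $\sqrt d$ [15, Theorem II.13]. With our choice of $d$ this gives the third fact.

**(G3)** Let $N$ be an $n\times d$ standard Gaussian matrix, and let $P$ be a fixed orthogonal projector of rank at most $3\kappa$. Outside a negligible event,
$$
\|P(NN^\top/d-I)P\|\le\delta:=\frac1{40\kappa^{3/2}}.
$$

We also use fast matrix multiplication.

**(M)** Two $n\times n$ matrices can be multiplied in $O(n^{2.372})$ operations [16]. A matrix product whose three dimensions are at most $n$, $n$ and $O(n^{0.17})$, in any order, takes $n^{2+o(1)}$ operations [17].

## 3 A quadratic model of the cuts

This section is deterministic. It describes two updates that tolerate inexact information, and bounds the number of times they can be applied.

### 3.1 The model and its updates

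After $t$ cuts $s_i(x)=g_i^\top x-b_i$ have been inserted, the *model* is

$$
Q(x)=\tfrac12\|x\|^2+\sum_{i=1}^t q_i(s_i(x)).
$$

Each $q_i$ is a quadratic polynomial, and its second derivative $w_i\in\{1,\frac12,\frac14,\dots\}$ is the *weight* of the cut. The minimizer $z$ of $Q$ is the *center*. We put

$$
H:=I+\sum_i w_ig_ig_i^\top=\nabla^2Q,\qquad M:=I+\sum_i g_ig_i^\top .
$$

Thus $H\preceq M$, and $M$ never decreases. A *round* consists of an insertion followed by a relaxation.

**Insertion.** Take $s(x)=g^\top x-b$ such that

$$
\frac1{20p}\le\|g\|_{H^{-1}}\le\frac1{10p},\qquad |s(z)|\le\frac1{10p}.\tag{4}
$$

Add $\frac12s(x)^2-p\,s(x)$ to $Q(x)$. The new cut has weight 1.

**Relaxation.** Take a set $\mathcal I$ of cuts, possibly empty, and a point $\hat z$ such that

$$
w_is_i(z)\ge0.9\ \ (i\in\mathcal I),\qquad w_is_i(z)\le1.1\ \ (i\notin\mathcal I),\tag{5}
$$

$$
\sum_{i\in\mathcal I}w_i\big(g_i^\top(\hat z-z)\big)^2\le\frac1{100}.\tag{6}
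$$

Subtract $\frac14\sum_{i\in\mathcal I}w_i(g_i^\top(x-\hat z))^2$ from $Q(x)$. This halves the weights of the cuts in $\mathcal I$, and we count it as $|\mathcal I|$ *halvings*.

**Lemma 3.1.** *Each update moves the center by at most $0.11$ in the norm of the updated Hessian. After $t$ rounds we have $\min Q\ge-t/8$, and every cut satisfies*

$$
q_i(0)\le-0.16\,(1/w_i-1),\qquad -q_i'(s_i(z))\ge p-\log_2(1/w_i)-1.2.\tag{7}
$$

*Proof.* Mark updated quantities by $+$. Since $Q_+$ is quadratic,
$$
\|z_+-z\|_{H_+}=\|\nabla Q_+(z)\|_{H_+^{-1}},\qquad \min Q_+=Q_+(z)-\tfrac12\|z_+-z\|_{H_+}^2 .
$$

For an insertion, $\nabla Q_+(z)=(s(z)-p)g$. By (4), the center moves by at most $0.11$, and the minimum falls by at most $0.1+0.11^2/2$.

For a relaxation, let $D:=\frac12\sum_{i\in\mathcal I}w_ig_ig_i^\top$. Then $D\preceq H_+$ and $\nabla Q_+(z)=D(\hat z-z)$. Hence $\|z_+-z\|_{H_+}^2\le\|\hat z-z\|_D^2\le1/200$, and the minimum falls by at most $1/200$. These estimates prove the first two claims.

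We next show by induction that $w_is_i(z)\le1.2$ for all $i$ at the end of each round. We have $w_i|g_i^\top h|\le\|h\|_H$ for every $h$. So after the insertion $w_is_i(z)\le1.31$ for all cuts, including the new one. After the relaxation, this quantity is at most $1.31/2+0.08$ on $\mathcal I$ and at most $1.1+0.08$ elsewhere. This closes the induction.

Suppose now that cut $i$ is halved when its weight is $w$, and let $\hat s:=s_i(\hat z)$. By (5), (6) and the preceding paragraph, $0.8\le w\hat s\le1.41$. The halving subtracts $\frac w4(s-\hat s)^2$ from $q_i(s)$. It therefore lowers $q_i(0)$ by at least $0.16/w$ and raises $q_i'(0)$ by at most 1. Initially $q_i(0)=0$ and $q_i'(0)=-p$. Summing over the halvings and using $q_i'(s)=q_i'(0)+w_is$ gives (7). $\square$

### 3.2 The number of cuts

**Theorem 3.1.** *Suppose that all cuts are nonnegative on a ball $\mathcal X\subseteq\mathbb B(1)$ of radius $r\epsilon/2$. If $t\le T$ rounds have been performed, then $\sum_i1/w_i\le5t$ and $t<T$.*

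*Proof.* Let $\pi_i:=-q_i'(s_i(z))$. Stationarity of $z$ reads $z=\sum_i\pi_ig_i$. Moreover $q_i(s)-sq_i'(s)=q_i(0)-w_is^2/2\le q_i(0)$. Hence, for every $x$,
$$
\min Q+\sum_i\pi_is_i(x)=\tfrac12\|z\|^2+z^\top(x-z)+\sum_i\big(q_i(s_i(z))+\pi_is_i(z)\big)\le\tfrac12\|x\|^2+\sum_iq_i(0).
$$
With Lemma 3.1 this yields

$$
\sum_i\pi_is_i(x)+0.16\sum_i(1/w_i-1)\le\frac12+\frac t8,\qquad x\in\mathcal X.\tag{8}
$$

We prove the bound on the weights by induction on $t$. If it holds after round $t-1$, then every $1/w_i$ is at most $10T$ after round $t$. By (7) and the choice of $p$, every $\pi_i$ is then at least 1. So the first sum in (8) is nonnegative, and (8) gives $\sum_i(1/w_i-1)\le4t$, as required.

Inequality (8) also shows that $0\le s_i\le t$ on $\mathcal X$. Hence $\|g_i\|\le2t/(r\epsilon)$ and
$$
\ln\det H\le m\ln\big(1+4t^3/(r\epsilon)^2\big).
$$

For a lower bound, form $H^{(i)}:=I+\sum_{j<i}w_jg_jg_j^\top$ with the present weights. Weights only decrease, so $H^{(i)}$ is dominated by the Hessian at the moment when cut $i$ was inserted. By (4), $g_i^\top(H^{(i)})^{-1}g_i\ge1/(400p^2)$. The determinant lemma and the Cauchy–Schwarz inequality now give
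$$
\ln\det H\ge\sum_i\ln\Big(1+\frac{w_i}{400p^2}\Big)\ge\frac{\sum_iw_i}{800p^2}\ge\frac{t}{4000p^2}.
$$
By (3), the two bounds are incompatible when $t=T$. $\square$

## 4 Gaussian approximations of the center

We first identify the approximations that can stand in for the center, and then construct them.

### 4.1 Relationship of the approximations to the cuts

**Definition 4.1.** A covariance matrix $\Sigma$ is *admissible for $M$* if $\theta^2M^{-1}-\Sigma$ is positive semidefinite of rank at most $4\kappa$. A *proxy* is a law $\mathcal N(z',\Sigma)$ such that $\|z'-z\|_H\le1/20$ and $\Sigma$ is admissible for $M$.

**Lemma 4.1.** *Let $\tilde z$ be drawn from a proxy.*

*(i) If $a$ is fixed before the draw, then $|a^\top(\tilde z-z)|\le\frac1{10}\|a\|_{H^{-1}}$ outside a negligible event.*

*(ii) Outside $t$ negligible events, (6) holds with $\hat z=\tilde z$ for all sets $\mathcal I$ of at most $\kappa$ cuts.*

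*Proof.* By (G2), $|a^\top(\tilde z-z')|\le\ell\theta\|a\|_{M^{-1}}\le\frac1{20}\|a\|_{H^{-1}}$, which gives (i). Since $\|g_i\|_{M^{-1}}\le1$, we likewise have $|g_i^\top(\tilde z-z')|\le\ell\theta$ for all $i$. The square root of the sum in (6) is then at most $\|z'-z\|_H+\ell\theta\sqrt\kappa\le1/10$. $\square$

Lemma 4.1 does not apply to the inequality returned by the oracle, which depends on the draw. The next lemma handles that inequality.

**Lemma 4.2.** *Let $\Sigma_{\rm old}$ be admissible for a positive definite $M_{\rm old}\preceq M$. Suppose that $\bar x\in\mathbb R^m$ and $\mu\ge0$ satisfy*

$$
\Pr\big[\bar x+\beta\zeta\in(1+\mu)\mathcal F\big]\ge\tfrac34,\qquad \zeta\sim\mathcal N(0,\Sigma_{\rm old}).\tag{9}
$$

*Draw $\tilde z$ from a proxy $\mathcal N(z',\Sigma)$, and let $y:=(1-\beta)\bar x+\beta\tilde z$. Outside three negligible events, every inequality $a^\top x\ge b$ that is valid on $\mathcal F$ and violated by $y/(1+(1-\beta)\mu)$ satisfies*

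$$
a^\top z-b\le\|a\|_{H^{-1}}.\tag{10}
$$

*Proof.* We begin by finding a large Gaussian component common to the two covariances. Associate with a covariance $S$ the ellipsoid $\mathcal E(S):=S^{1/2}\mathbb B(1)$. Inclusion of these ellipsoids is equivalent to the semidefinite order.

In coordinates where $M=\theta^2I$, we have $\Sigma=I-\Delta$ with $0\preceq\Delta\preceq I$ and $\operatorname{rank}\Delta\le4\kappa$. So $\mathcal E(\Sigma)$ contains $\{x\in V:\|x\|_M\le\theta\}$ for a subspace $V$ of codimension at most $4\kappa$. The same holds for $\Sigma_{\rm old}$ and $M_{\rm old}$, with a subspace $V_{\rm old}$. Define $\Sigma_*$ by
$$
\mathcal E(\Sigma_*)=\{x\in V\cap V_{\rm old}:\|x\|_M\le\theta\}.
$$
Then $\Sigma_*\preceq\Sigma$, and $\Sigma_*\preceq\Sigma_{\rm old}$ because $M_{\rm old}\preceq M$. In the coordinates above, $\Sigma_*$ is an orthogonal projector of corank at most $8\kappa$. Therefore $\operatorname{tr}M(\Sigma-\Sigma_*)\le8\kappa\theta^2$.

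Enlarging the probability space, write
$$
\tilde z=z'+\xi+\xi',\qquad \zeta=\xi+\xi'',
$$
where $\xi,\xi',\xi''$ are independent centered Gaussian vectors and $\xi$ has covariance $\Sigma_*$. If $\bar x+\beta\xi$ is outside the convex set $(1+\mu)\mathcal F$, then so is at least one of the two points $\bar x+\beta(\xi\pm\xi'')$. By (9) and symmetry,
$$
\Pr[\bar x+\beta\xi\in(1+\mu)\mathcal F]\ge\tfrac12 .
$$

By (G1), outside a negligible event there is a vector $h$ with $\|h\|_M\le\ell\theta$ and
$$
y_0:=\bar x+\beta(\xi+h)\in(1+\mu)\mathcal F.
$$
By (G2), outside two further negligible events, $\|\xi\|_M\le\theta(\sqrt m+\ell)$ and $\|\xi'\|_M\le\theta(\sqrt{8\kappa}+\ell)$. Now
$$
y=(1-\beta)y_0+\beta z'',\qquad\text{where}\quad z'':=z'+\beta\xi+\xi'-(1-\beta)h.
$$
Since $H\preceq M$ and $\beta\sqrt m=1$,
$$
\|z''-z\|_H\le\tfrac1{20}+\theta\big(1+\sqrt{8\kappa}+3\ell\big)\le1 .
$$

An inequality as in the statement has $a^\top y_0\ge(1+\mu)b$ and $a^\top y<\big((1-\beta)(1+\mu)+\beta\big)b$. Hence $a^\top z''<b$, and (10) follows. $\square$

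### 4.2 Computation of the approximations

Let $A$ be the $n\times m$ matrix whose rows are those of the identity, then $g_1^\top,\dots,g_t^\top$, then zeros. Let $W$ be the diagonal matrix of the weights, with entry 1 on rows that are not cuts. Then $H=A^\top WA$ and $M=A^\top A$.

At certain times, called *checkpoints*, the center and the inverse matrices are computed exactly. The subscript 0 refers to the latest checkpoint. In this subsection we assume that all updates so far satisfy (4)–(6), and that at most $\kappa$ insertions and $\kappa$ halvings have occurred since that checkpoint.

Let the columns of $G$ be the vectors $g_i$ inserted since the checkpoint, and let $W_G$ hold their present weights. Put $H_1:=A_0^\top WA_0$. Then
$$
H=H_1+GW_GG^\top,\qquad M=M_0+GG^\top,\qquad H_1\preceq H_0\preceq M_0 .
$$
Every Hessian since the checkpoint dominates $H_1$, so Lemma 3.1 gives

$$
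\|z-z_0\|_{H_1}\le\kappa.\tag{11}
$$

Let $J$ be the diagonal 0–1 matrix marking the rows whose weight at the checkpoint was at least $1/\kappa$. With $A_0^+:=M_0^{-1}A_0^\top$, define
$$
B:=JA_0H_0^{-1},\qquad E:=(H_1^{-1}-H_0^{-1})+A_0^+(I-J)A_0H_0^{-1}.
$$
Since $A_0^+A_0=I$, we have $H_1^{-1}=E+A_0^+B$. The matrix $E$ has low rank and will be applied exactly, while $A_0^+B$ will be approximated. From $J\preceq\kappa W_0$ and $H_1\preceq H_0\preceq M_0$ we obtain, for all $u$ and $v$,

$$
\|Bu\|\le\sqrt\kappa\,\|u\|_{H_1^{-1}},\qquad \|A_0^+v\|_{H_1}\le\|v\|,\qquad \|(A_0^+)^\top u\|\le\|u\|_{H_1^{-1}}.\tag{12}
$$

We use three procedures. Each call takes a fresh $n\times d$ standard Gaussian matrix $N$.

**Norm$(a)$.** By the Sherman–Morrison–Woodbury formula,
$$
\|a\|_{H^{-1}}^2=\min_\alpha\Big\{u^\top(H_1^{-1}-H_0^{-1})u+\|W_0^{1/2}A_0H_0^{-1}u\|^2+\alpha^\top W_G^{-1}\alpha\ :\ u=a-G\alpha\Big\}.
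$$
Replace the middle term by $\|N^\top W_0^{1/2}A_0H_0^{-1}u\|^2/d$. Return the square root $\sigma$ of twice the resulting minimum.

**Lemma 4.3.** *Outside a negligible event, $\|a\|_{H^{-1}}\le\sigma\le2\|a\|_{H^{-1}}$.*

*Proof.* The vector $u$ ranges in a subspace of dimension at most $\kappa+1$. By (G3), the replacement changes the middle term by a factor in $[\frac12,\frac32]$, for all $\alpha$ at once. The other two terms are nonnegative. $\square$

**Center.** Put $u_0:=-\nabla Q(z_0)$, $\Pi:=NN^\top/d$ and $S:=E+A_0^+\Pi B$. Solve

$$
(W_G^{-1}+G^\top SG)\,\alpha=G^\top Su_0,\tag{13}
$$

and set $u:=u_0-G\alpha$. Let $U:=[\,BG,\ Bu_0,\ (A_0^+)^\top G\,]$, and let $P$ be the orthogonal projector onto the range of $U$. Define
$$
v:=P\Pi Bu,\qquad z':=z_0+Eu+A_0^+v .
$$
The procedure stores only $Eu$ and $U^\top v=(U^\top N)(N^\top Bu)/d$. It does not form $U$, $v$ or $z'$.

**Lemma 4.4.** *Outside a negligible event, (13) has a unique solution, $\|z'-z\|_H\le1/20$, and $\|v\|\le3\kappa^{3/2}$.*

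*Proof.* The projector $P$ has rank at most $2\kappa+1$ and does not depend on $N$, so (G3) applies. For $f$ in the range of $G$, both $Bf$ and $(A_0^+)^\top f$ lie in the range of $P$. By (12),
$$
|f^\top(S-H_1^{-1})f|\le\delta\sqrt\kappa\,\|f\|_{H_1^{-1}}^2 .
$$
Thus the matrix in (13) has positive definite symmetric part and is invertible.

Equation (13) says that $\alpha=W_GG^\top Su$. Since $G^\top A_0^+(I-P)=0$, we have $G^\top Su=G^\top(z'-z_0)$. Put $e:=A_0^+(v-Bu)$. Then
$$
z'-z_0=H_1^{-1}u+e,\qquad u=u_0-GW_GG^\top(z'-z_0).
$$
These identities give $H(z'-z_0)=u_0+H_1e$, whereas $H(z-z_0)=u_0$. Consequently
$$
\|z'-z\|_H=\|H_1e\|_{H^{-1}}\le\|e\|_{H_1}.
$$

The vector $Bu$ lies in the range of $P$, so $\|v-Bu\|\le\delta\|Bu\|$. By (12) and (11),
$$
\|e\|_{H_1}\le\frac{\|u\|_{H_1^{-1}}}{40\kappa},\qquad \|u\|_{H_1^{-1}}=\|z'-z_0-e\|_{H_1}\le\kappa+2\|e\|_{H_1}.
$$
Hence $\|u\|_{H_1^{-1}}\le2\kappa$. It follows that $\|e\|_{H_1}\le1/20$ and $\|v\|\le2(1+\delta)\kappa^{3/2}$. $\square$

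**Sample.** This procedure uses the output of the latest call of Center. Find the solution of least norm of
$$
(U^\top N)\phi=U^\top v .
$$
Add a vector from the kernel of $U^\top N$, chosen by a fixed rule, so that $\|\phi\|=\theta$. Return $\tilde z:=z_0+Eu+A_0^+N\phi$.

**Lemma 4.5.** *Suppose that the conclusion of Lemma 4.4 holds. Outside a negligible event, $\phi$ exists. Conditional on this and on the past, $\tilde z$ has the law $\mathcal N(z',\Sigma)$ with*
$$
\Sigma=\theta^2A_0^+(I-P)(A_0^+)^\top,
$$
*and this law is a proxy.*

*Proof.* The equation for $\phi$ is equivalent to $PN\phi=v$. By (G3), it has a solution of squared norm at most $\|v\|^2/((1-\delta)d)\le18\kappa^3/d\le\theta^2$. The kernel is nontrivial because $d>3\kappa$, so $\phi$ exists.

We have $\tilde z=z'+A_0^+(I-P)N\phi$. Given the past, both $\phi$ and its existence are determined by $PN$, which is independent of $(I-P)N$. This gives the stated law.

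It remains to check admissibility. We have $\Sigma\preceq\theta^2M_0^{-1}$ and $\Sigma G=0$. Therefore $\Sigma^{1/2}M\Sigma^{1/2}=\Sigma^{1/2}M_0\Sigma^{1/2}\preceq\theta^2I$, which means that $\Sigma\preceq\theta^2M^{-1}$. Finally,
$$
\theta^2M^{-1}-\Sigma=\theta^2(M^{-1}-M_0^{-1})+\theta^2A_0^+P(A_0^+)^\top
$$
has rank at most $\kappa+(2\kappa+1)\le4\kappa$. $\square$

## 5 The cutting plane algorithm and its complexity

Algorithm 5.1 seeks a feasible point whose objective value is nearly at most a given level $\tau\in[-1,0]$. It starts from the dilate $(1+1/r)\mathcal F$, which contains the unit ball, and reduces the dilation by short steps.

---

**Algorithm 5.1.** Cutting plane algorithm for the level $\tau$

1. Set $\bar x:=0$, $\mu:=1/r$ and $Q(x):=\frac12\|x\|^2$. Make a checkpoint.
2. If $\mu\le\epsilon$, return $\bar x/(1+\mu)$.
3. Call Center, and then call Sample $2\ell^2$ times. A sample $\tilde z$ *passes* if $c^\top\tilde z\le\tau$ and the oracle confirms that
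$$\frac{(1-\beta)\bar x+\beta\tilde z}{1+(1-\beta)\mu}\in\mathcal F.$$
4. If all samples pass, form $z'$, set $\bar x:=(1-\beta)\bar x+\beta z'$ and $\mu:=(1-\beta)\mu$, and go to step 2.
5. Take a sample that did not pass. If it has $c^\top\tilde z>\tau$, let $(a,b):=(-c,-\tau)$. Otherwise let $(a,b)$ be the oracle's answer.
6. Compute $\sigma:=\text{Norm}(a)$, draw a new sample $\tilde z$, and insert
$$s(x):=\frac{a^\top x-\min\{b,\,a^\top\tilde z\}}{10p\sigma}.$$
7. Call Center, draw a new sample $\tilde z$, and set $\mathcal I:=\{i:w_is_i(\tilde z)\ge1\}$.
8. If $|\mathcal I|\le\kappa$, relax $\mathcal I$ with $\hat z:=\tilde z$. Otherwise make a checkpoint and relax $\mathcal I$ with $\hat z:=z$.
9. If $t=T$ or $\sum_i1/w_i>5t$, return "failure".
10. If at least $\kappa$ insertions or at least $\kappa$ halvings have occurred since the latest checkpoint, make a checkpoint. Go to step 3.

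The algorithm also returns "failure" if one of its steps is undefined.

---

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, Algorithm 5.1 makes $O(mL\ln^3(mL))$ oracle calls and performs $m^{2.88}L^{O(1)}$ further operations. With probability at least $1-1/(400L)$, both of the following hold.*

*(i) Any point that it returns lies in $\mathcal F$ and has objective value at most $\tau+2\epsilon$.*

*(ii) If $\tau\ge c^*+\epsilon$, then it returns a point.*

*Proof.* The guarantees are proved in Appendix A.1, and the counts in Appendix A.2. $\square$

Bisection on $\tau$ gives the main result.

**Theorem 5.2.** *Under Assumptions 2.1 and 2.2, and in the model of Section 2.1, a randomized algorithm finds, with probability at least $0.99$, a point $x\in\mathcal F$ with $c^\top x\le c^*+\epsilon$. It makes*
$$
O\big(mL^2\ln^3(mL)\big)
$$
*oracle calls and performs*
$$
m^{2.88}L^{O(1)}
$$
*further operations, where $L=\ln(m/(r\epsilon))$.*

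*Proof.* This is shown in Appendix A.3. $\square$

The following consequences are also proved in Appendix A.3. They hold in the same model and with the same probability.

**Corollary 5.1.** *Suppose that the feasible set of (1) lies in $[0,1]^m$, where $m=m_1+Km_2$, and that $\|c_k\|\le1$ for $k=0,\dots,K$. Let $L=\ln(m/(r\epsilon))$.*

*(i) Suppose that a ball of radius $r$ in the feasible set is known, and that each of the $K+1$ constraint families has an oracle returning a violated constraint when there is one. Then a feasible $\epsilon$-minimizer can be found with $O(mL^2\ln^3(mL))$ calls to each oracle and $m^{2.88}L^{O(1)}$ further operations.*

*(ii) Suppose that a ball of radius $r$ of feasible first-stage decisions is known, and that the first-stage constraints have such an oracle. Suppose also that solving a second-stage problem at $x$ yields either a feasibility cut, or the value and a subgradient of its recourse function. Then a feasible $\epsilon$-optimal first-stage decision can be found with $m_1L^{O(1)}$ oracle calls, $m_1L^{O(1)}$ solves of each second-stage problem, and $(m_1^{2.88}+Km_1^2)L^{O(1)}$ further operations.*

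**Corollary 5.2.** *A convex 1-Lipschitz function on $\mathbb R^m$ can be minimized over $\mathbb B(1)$ to within $\epsilon$ using $m\ln^{O(1)}(m/\epsilon)$ evaluations of the function and a subgradient, and $m^{2.88}\ln^{O(1)}(m/\epsilon)$ further operations.*

## 6 Conclusion

When the feasible set is bounded and an interior ball is known, a linear semi-infinite program can be solved with a nearly linear number of cuts and subquadratic amortized work per cut. The number of constraints does not enter the bounds, and the radii enter only through logarithms. For two-stage stochastic programs, this applies both to the extensive form and to the master problem of a decomposition.

The algorithm is randomized, and its analysis is in exact real arithmetic. We have not studied its bit complexity or optimized the exponent. We do not know whether the interior ball or the randomization can be removed, or whether the cost can be brought down to that of matrix multiplication.

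## Appendix A. Complexity proofs

### A.1. Correctness of Algorithm 5.1

Step 4 reduces $\mu$ at most $\sqrt mL+1$ times, and there are at most $T$ rounds. So step 3 is executed $O(T)$ times.

Each execution, together with the steps that follow it, involves $O(\ell^2+T)$ negligible events from Lemmas 4.1–4.5. We add one more: all $2\ell^2$ samples pass although a single sample passes with probability less than $3/4$. The samples are independent by Lemma 4.5, so this event has probability at most $(3/4)^{2\ell^2}\le e^{-\ell^2/2}$. For a sufficiently large $C_2$, the total probability of all these events is
$$
O\big(T(\ell^2+T)e^{-\ell^2/2}\big)\le\frac1{400L}.
$$
Assume that none occurs. We prove the following statements by induction along the run.

- **(a)** Every update satisfies (4)–(6).
- **(b)** We have $c^\top\bar x\le\tau+\mu$.
- **(c)** Relation (9) holds with a covariance admissible for the present or an earlier matrix $M$.

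Initially (b) holds because $\tau\ge-1$ and $\mu\ge1$. For (c), take $\Sigma_{\rm old}=\theta^2I$. Then $\mathbb E\|\beta\zeta\|^2=\theta^2\le1/4$ and $\mathbb B(1)\subseteq(1+1/r)\mathcal F$, so Markov's inequality gives (9).

By (a) and step 10, the standing assumptions of Section 4.2 hold at each procedure call. Every sample is therefore drawn from a proxy $\mathcal N(z',\Sigma)$.

Suppose that all samples pass. Then a single sample passes with probability at least $3/4$. By symmetry of the Gaussian law, $c^\top z'\le\tau$, so step 4 preserves (b). The point $(1-\beta)\bar x+\beta\tilde z$ equals the new $\bar x$ plus $\beta(\tilde z-z')$. Hence (c) holds with $\Sigma_{\rm old}:=\Sigma$.

Suppose instead that step 5 is reached. The pair $(a,b)$ satisfies (10). This follows from Lemma 4.1(i) for the objective inequality, and from Lemma 4.2 for an answer of the oracle. In step 6,
$$
10p\sigma\,s(z)=\max\{a^\top z-b,\ a^\top(z-\tilde z)\}.
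$$
By (10) and Lemma 4.1(i), this has absolute value at most $\|a\|_{H^{-1}}$. Lemma 4.3 now gives (4).

In step 7, Lemma 4.1(ii) applied to single cuts gives (5). The same lemma gives (6) when $|\mathcal I|\le\kappa$, and (6) is trivial when $\hat z=z$. This completes the induction.

*Proof of (i).* If $\bar x$ were outside $(1+\mu)\mathcal F$, convexity and symmetry would bound the probability in (9) by $1/2$. So the returned point is feasible. Since $\mu\le\epsilon$ and $\tau\ge-1$, statement (b) bounds its objective value by $(\tau+\mu)/(1+\mu)\le\tau+2\epsilon$.

*Proof of (ii).* Every inserted cut is nonnegative on $\{x\in\mathcal F:c^\top x\le\tau\}$. Let $x^*$ solve (2). If $\tau\ge c^*+\epsilon$, this set contains the ball $(1-\epsilon/2)x^*+\mathbb B(r\epsilon/2)$. By Theorem 3.1, step 9 never returns "failure". All steps are defined by Lemmas 4.3–4.5, so the algorithm stops in step 2. $\square$

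### A.2. Operation count of Algorithm 5.1

There are $O(\ell^2T)=O(mL\ln^3(mL))$ oracle calls and procedure calls. By step 9, there are $O(T)$ halvings in all, and $I-J$ has $O(T/\kappa)$ nonzero entries at every checkpoint.

**Stored data.** We keep an $n\times n$ standard Gaussian matrix $\mathbf N$. Each procedure call takes $d$ unused columns as its matrix $N$. Unused columns have influenced no query and no update of the model, so they are independent of the past. We store $A_0z_0$ and the matrices

$$
A_0H_0^{-1}A_0^\top,\qquad A_0M_0^{-1}A_0^\top,\qquad A_0A_0^+\mathbf N,\qquad B^\top\mathbf N,\qquad H_0^{-1}A_0^\top W_0^{1/2}\mathbf N.\tag{14}
$$

The first $m$ rows of $A_0$ form the identity. Hence $z_0$, $H_0^{-1}$, $M_0^{-1}$, $A_0H_0^{-1}$, $A_0^+$ and $A_0^+\mathbf N$ are available as blocks of the stored data.

**Renewing $\mathbf N$.** At the start, and whenever fewer than $d$ unused columns remain, we draw a new $\mathbf N$ and form its products in (14). This costs $O(n^{2.372})$ operations by (M). It happens $O(1+\ell^2Td/n)=O(\ell^2d)$ times.

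**Checkpoints.** We process the pending insertions and halvings in groups of at most $\kappa$. A group changes at most $\kappa$ rows of $A$, $W^{1/2}$ and $J$, and changes $H$ and $M$ by matrices of rank at most $\kappa$. The Sherman–Morrison–Woodbury formula gives the changes of the two inverses in factored form.

Each matrix in (14) is a product of boundedly many of these matrices, their transposes and $\mathbf N$. By telescoping, its change has rank $O(\kappa)$. The change is found and applied with $O(1)$ products of dimensions at most $n$, $n$ and $O(\kappa)$, which cost $n^{2+o(1)}$ by (M). Computing $A_0z_0$ from the linear part of $Q$ takes $O(n^2)$ more.

Every checkpoint after the first is triggered by at least $\kappa$ insertions or halvings, each of which contributes to at most two triggers. So there are $O(T/\kappa)$ groups in all.

**Procedure calls.** The vector $u_0$ takes $O(\kappa m)$ operations, because $Q-Q_0$ has at most $2\kappa$ rank-one terms. The products with $N$ that the procedures need are obtained by multiplying $O(\kappa)$ vectors with stored blocks of $d$ columns. This costs $O(n\kappa d)$, which also covers the small linear systems.

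The matrix $H_1^{-1}-H_0^{-1}$ has rank at most $\kappa$. The Sherman–Morrison–Woodbury formula expresses it through columns of $A_0H_0^{-1}A_0^\top$. Applying it to $O(\kappa)$ vectors therefore costs $O(n\kappa^2)$.

The other term of $E$ involves $O(T/\kappa)$ stored rows and columns, and costs $O(n^2/\kappa)$ per vector. It does not change between checkpoints. We apply it once to each new column of $G$ and save the result, and we apply it to $O(1)$ further vectors per call.

By (14), the same bounds cover the computation of $A_0Eu$ and $A_0A_0^+N\phi$. This gives $A_0\tilde z$, and with $G^\top\tilde z$ it gives all the values $s_i(\tilde z)$ needed in step 7. Thus one call costs $O(n\kappa d+n^2/\kappa)$.

**Step 4.** To form $z'$, we compute $U$ by (M), recover $v$ from $U^\top v$ within the range of $U$, and multiply by $A_0^+$. This costs $n^{2+o(1)}$ and is done $O(\sqrt mL)$ times.

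The total is
$$
O\Big(\ell^2d\,n^{2.372}+\Big(\frac T\kappa+\sqrt mL\Big)n^{2+o(1)}+\ell^2T\Big(n\kappa d+\frac{n^2}\kappa\Big)\Big).
$$
Up to factors $L^{O(1)}$, we have $n=T=m$, $\kappa=m^{1/8}$ and $d=m^{1/2}$. The three terms then have orders $m^{2.872}$, $m^{2.875+o(1)}$ and $m^{2.875}$. Their sum is at most $m^{2.88}L^{O(1)}$. $\square$

### A.3. Proofs of Theorem 5.2 and the corollaries

*Proof of Theorem 5.2.* Maintain levels $\tau_-<\tau_+$ such that $c^*\ge\tau_--\epsilon$ and a feasible point of value at most $\tau_++2\epsilon$ is known. Start with $\tau_-=-1$, $\tau_+=0$ and the origin.

Run Algorithm 5.1 at the midpoint. If it returns a point, move $\tau_+$ to the midpoint, and otherwise move $\tau_-$ there. By Theorem 5.1, the two properties persist through $\lceil\log_2(1/\epsilon)\rceil\le3L$ runs with probability at least $0.99$. The known point is then a $4\epsilon$-minimizer. Replacing $\epsilon$ by $\epsilon/4$ finishes the proof. $\square$

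*Proof of Corollary 5.1.* For (i), move the center of the known ball to the origin, divide the variables by $\sqrt m$, and normalize the objective. This changes $L$ by at most a constant factor. One call to each of the $K+1$ oracles realizes Assumption 2.2, so Theorem 5.2 applies.

For (ii), let $X$ be the set of feasible first-stage decisions, and let $\varrho$ be the sum of the recourse functions. On $X$ we have $|\varrho|\le R:=K\sqrt{m_2}$. We minimize $c_0^\top x+u$ over the compact convex set
$$
\{(x,u):x\in X,\ \varrho(x)\le u\le R+2\}.
$$
If $x^0$ is the center of the known ball, this set contains the ball of radius $r$ about $(x^0,R+1)$. Its diameter is $O(m)$. It can be separated with one first-stage call, one solve of each second-stage problem and $O(Km_1)$ additions. Apply Theorem 5.2 in dimension $m_1+1$. $\square$

*Proof of Corollary 5.2.* Subtract a constant so that the function $f$ vanishes at the origin. The set $\{(x,u):\|x\|\le1,\ f(x)\le u\le3\}$ lies between the balls of radii 1 and 4 about $(0,2)$. One evaluation of $f$ and a subgradient separates it. Minimize $u$ over this set by Theorem 5.2. $\square$
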